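# GMRES CONVERGENCE CURVES AND THE WORST-CASE BOUND FOR A JORDAN BLOCK

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case GMRES bound is attained at each step, but by an initial residual that may change with the step. We ask which convergence curves a single initial residual can produce when the matrix is an $n$ by $n$ Jordan block with eigenvalue $\lambda\neq0$. We prove a weighted $\ell^2$ inequality for the whole curve, with the best constant that is independent of $n$ and $\lambda$. We also determine, up to an explicit error term, the smallest norm of an initial residual whose curve stays above a prescribed sequence. For $|\lambda|=1$ it follows that no initial residual stays within a fixed factor of the worst-case bound as $n$ grows: the largest fraction that can be maintained at all steps is asymptotic to $\sqrt{2/\log\log n}$. For $|\lambda|=1$ we further classify all limits, as $n\to\infty$, of the residual norms on the scale $1/\log n$ at the steps $n-\lceil n^{1-x}\rceil$, $0<x<1$.

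**Key words.** GMRES, convergence curves, worst-case bound, Jordan block, Hardy's inequality.

## 1. Introduction.

Given a nonsingular $n$ by $n$ matrix $A$ and an initial residual $r_0$, the GMRES method [12] produces residuals with
$$\|r_k\|=\min_{p\in\pi_k}\|p(A)r_0\|,$$
where the norm is Euclidean and $\pi_k$ consists of the polynomials of degree at most $k$ with $p(0)=1$. The standard bounds on $\|r_k\|/\|r_0\|$ that do not involve $r_0$ are the worst-case and the ideal GMRES approximations [6],
$$\Psi_k\equiv\max_{\|r_0\|=1}\|r_k\|\;\le\;\Phi_k\equiv\min_{p\in\pi_k}\|p(A)\|.$$

Tichý and Liesen [13], and with Faber [14], analyzed these numbers for the Jordan block $J_\lambda=\lambda I_n+E_n$, where $E_n$ has ones on its superdiagonal. For $|\lambda|\ge1$ they found [13, Theorem 3.4]
$$\Phi_{n-1}^{-1}=\Psi_{n-1}^{-1}=|\lambda|^{n-1}\sum_{i=0}^{n-1}|4\lambda|^{-2i}\binom{2i}{i}^2, \tag{1.1}$$
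and a similar formula at step $n-d$ whenever $d$ divides $n$. For $J_1$ their results describe two phases: near stagnation up to step $n/2$, followed by decay like $1/\log(n/d)$.

Their worst-case vectors depend on the step. It is therefore natural to ask whether any one run of GMRES shows this two-phase behavior, at least up to a constant factor. The relevant quantity is
$$\gamma\equiv\max_{\|r_0\|=1}\;\min_{0\le k\le n-1}\frac{\|r_k\|}{\Psi_k}. \tag{1.2}$$
More generally, one can ask which curves do occur.

If the matrix may be chosen together with $r_0$, every nonincreasing curve occurs, even with a prescribed spectrum [1, 5]. Chen and Soodhalter [2] show how tridiagonal Toeplitz structure constrains that construction. Expressions and bounds for the residuals of Jordan blocks are given in [8, 11], and worst-case vectors for one fixed step are studied in [4]. To our knowledge, neither (1.2) nor the family of curves of a fixed Jordan block has been determined before, even asymptotically.

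We show that slow convergence at some steps limits how slow it can be at others. For $|\lambda|=1$, every $r_0$ satisfies
$$\sum_{k=0}^{n-1}\frac{1}{n-k}\log\Big(\frac n{n-k}\Big)\,\|r_k\|^2\le2\pi^2\|r_0\|^2, \tag{1.3}$$
and no smaller constant works for all $n$. For large $n$ the sequence $\Psi_k$ violates this inequality, and in fact
$$\gamma^{-2}=\tfrac12\log\log n+O(1)\qquad(|\lambda|=1). \tag{1.4}$$

Section 2 restates GMRES in terms of power series, and Section 3 proves the version of (1.3) for every $\lambda\ne0$. Section 4 constructs initial residuals whose curves lie above a given sequence. Section 5 evaluates $\gamma^{-2}$ up to a bounded error, uniformly in $n$ and $\lambda$. Section 6 shows that the limiting curves of the second phase for $|\lambda|=1$ are characterized by a single integral condition. Section 7 discusses what remains open.

## 2. GMRES residuals and products of power series.

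Throughout, $A=J_\lambda$ and $n\ge2$. The matrix $J_\lambda$ is unitarily similar to a unimodular multiple of $J_{|\lambda|}$ [13, (2.10)], so both have the same convergence curves. We therefore assume $\lambda>0$ and put
$$\Lambda\equiv\max\{1,\lambda\}.$$
We use the conventions $1/0=\infty$ and $\min\emptyset=\infty$. Up to the end of Section 5, the constants $C$ and those implied by $O(\cdot)$ are absolute.

Let $H^1$ and $H^2$ be the Hardy spaces of the unit disk [3]. We write $F_t$ for the coefficient of $z^t$ in $F$, and $P_nF$ for the sum of the terms of degree less than $n$. On the unit circle, $z=e^{i\theta}$ with $|\theta|\le\pi$, and $d\sigma=d\theta/2\pi$.

Identify $[\rho_1,\dots,\rho_n]^T$ with the polynomial $\sum_{a=0}^{n-1}(-1)^a\rho_{n-a}z^a$. This is an isometry, under which $J_\lambda$ becomes multiplication by $\lambda-z$ followed by $P_n$. For $u\in H^2$, let $r_k(u)$ be the $k$th GMRES residual for the initial residual $P_nu$. Then
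$$\|r_k(u)\|=\min\{\|P_n(qu)\|:\ \deg q\le k,\ q(\lambda)=1\}. \tag{2.1}$$
Multiplying $q$ by $1$ or by $z/\lambda$ shows that
$$\|r_{k+1}\|\le\Lambda^{-1}\|r_k\|. \tag{2.2}$$

DEFINITION 2.1. *Let $0\le k\le n-1$. A power series $F$ is $k$-admissible if $F_{n-1-j}=\lambda^j$ for $j=0,\dots,k$.*

The next lemma is a form of the known expression for $\|r_k\|^{-1}$ through the pseudoinverse of a Krylov matrix; see [8, 11].

LEMMA 2.2. *For $u\in H^2$ and $0\le k\le n-1$,*
$$\|r_k(u)\|^{-1}=\min\{\|v\|:\ v\in H^2,\ uv\text{ is $k$-admissible}\}.$$

*Proof.* If $uv$ is $k$-admissible and $q$ is as in (2.1), then
$$1=q(\lambda)=(quv)_{n-1}\le\|P_n(qu)\|\,\|v\|.$$
Conversely, suppose that the minimizer $s=P_n(q_*u)$ in (2.1) is nonzero. By orthogonality, $\langle P_n(qu),s\rangle=\|s\|^2$ for every $q$ allowed in (2.1). Define a polynomial $v$ by $v_b=\overline{s_{n-1-b}}/\|s\|^2$ for $0\le b<n$. Then $\|v\|=1/\|s\|$, and the choice $q=(z/\lambda)^j$ gives $(uv)_{n-1-j}=\lambda^j$ for $j\le k$. ☐

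LEMMA 2.3. *Let $w(\theta)$ be even, measurable, and bounded above and below by positive constants. Let $u_w$ be the outer function with $|u_w|^2=w$ and $u_w(0)>0$. Then $r_0(u_w)$ is real, and for every $k$-admissible polynomial $F$,*
$$\|r_0(u_w)\|^2\le\int w\,d\sigma,\qquad \|r_k(u_w)\|^{-2}\le\int\frac{|F|^2}{w}\,d\sigma .$$

*Proof.* The coefficients of $u_w$ are real because $w$ is even. The first inequality is $\|P_nu_w\|\le\|u_w\|$. For the second, take $v=F/u_w\in H^2$ in Lemma 2.2. ☐

## 3. An inequality for the whole convergence curve.

For $0\le k\le n-1$ define
$$\nu_k\equiv\frac{\lambda^k}{\pi\,(n-k-\frac12)},\qquad N_k\equiv\nu_0+\dots+\nu_k,\qquad N_{-1}\equiv0 .$$

LEMMA 3.1. *For every $r_0$ there are numbers $m_0,\dots,m_{n-1}\ge0$ with $\sum_jm_j\le\|r_0\|^2$ such that*
$$\|r_k\|^{-2}\ge S_k\equiv\sum_{j=0}^k\frac{\nu_j^2}{m_j},\qquad k=0,\dots,n-1. \tag{3.1}$$
*Moreover, $\Phi_k\le1/N_k$.*

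*Proof.* We follow the classical weighted Cauchy–Schwarz proof of Hilbert's inequality [7, Chapter IX], but keep the antidiagonals separate. As weights we take the coefficients $\omega_a=4^{-a}\binom{2a}a$ of $(1-z)^{-1/2}$, which also underlie Landau's theorem [10] and (1.1). They satisfy
$$\sum_{b\ge0}\frac{\omega_b}{a+b+\frac12}=\int_0^1x^{a-1/2}(1-x)^{-1/2}\,dx=\pi\omega_a .$$
Hence for $u\in H^2$ the numbers
$$\mu_u(t)\equiv\frac1{\pi(t+\frac12)}\sum_{a+b=t}\frac{\omega_b}{\omega_a}|u_a|^2,\qquad t\ge0,$$
have sum $\|u\|^2$. By the Cauchy–Schwarz inequality,
$$\frac{|(uv)_t|^2}{\pi^2(t+\frac12)^2}\le\mu_u(t)\,\mu_v(t). \tag{3.2}$$

Let $u$ be the polynomial identified with $r_0$, and put $m_j=\mu_u(n-1-j)$. If $uv$ is $k$-admissible, then (3.2) gives $\nu_j^2\le m_j\,\mu_v(n-1-j)$ for $j\le k$. Thus $\|v\|^2\ge S_k$, and (3.1) follows from Lemma 2.2.

Finally, let $q=N_k^{-1}\sum_{j\le k}\nu_j(z/\lambda)^j$, so that $q(\lambda)=1$. By (3.2), $|(quv)_{n-1}|\le\|u\|\|v\|/N_k$ for all $u,v\in H^2$. Therefore $\|P_n(qu)\|\le\|u\|/N_k$ for all $u$. ☐

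The essential point is that the numbers $m_j$ do not depend on $k$.

THEOREM 3.2. *For every $n\ge2$, $\lambda>0$ and $r_0\in\mathbb C^n$,*
$$\sum_{k=0}^{n-1}\nu_kN_k\|r_k\|^2\le2\|r_0\|^2. \tag{3.3}$$

*Proof.* By (3.1), it suffices to apply a weighted form of Knopp's inequality for harmonic means [9], whose proof we include. Only the indices $k$ with $r_k\ne0$ matter, and for these $m_0,\dots,m_k>0$.

Put $y_k=N_k/S_k$ and $Q_k=N_k^2/S_k$, with $Q_{-1}=S_{-1}=0$. Then $Q_k=2y_kN_k-y_k^2S_k$ and $Q_{k-1}\ge2y_kN_{k-1}-y_k^2S_{k-1}$. Hence
$$Q_k-Q_{k-1}\le2y_k\nu_k-\frac{y_k^2\nu_k^2}{m_k}\le4m_k-2y_k\nu_k .$$
Summation gives $\sum\nu_kN_k/S_k\le2\sum m_k$. ☐

For $\lambda=1$ we have $\pi\nu_k\ge1/(n-k)$ and $\pi N_k\ge\log(n/(n-k))$, so (1.3) follows. Sharpness is proved in Section 5.

Lemma 3.1 contains more information than (3.3). Let $f=(f_0,\dots,f_{n-1})\neq0$ be a nonnegative sequence, and let $l$ be the last index with $f_l>0$. Consider the convex hull of the points
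$$(0,0)\qquad\text{and}\qquad(N_k,f_k^{-2})\ \text{ for }f_k>0 .$$
Its lower boundary is the graph of a convex, piecewise linear function $\Gamma$ on $[0,N_l]$ with positive slopes. Define
$$\mathcal E(f)\equiv\int_0^{N_l}\frac{dt}{\Gamma'(t)},\qquad\mathcal E(0)\equiv0 . \tag{3.4}$$
The following is the usual solution of a problem with nested constraints by a greatest convex minorant.

LEMMA 3.3. *$\mathcal E(f)$ is the minimum of $\sum m_j$ over all $m_j\ge0$ with $S_k\le f_k^{-2}$ for every $k$. In particular, $\mathcal E(f)$ is nondecreasing in each $f_k$.*

*Proof.* For $j\le l$, let $s_j$ be the slope of $\Gamma$ on $[N_{j-1},N_j]$, and put $s_{l+1}=\infty$. The choice $m_j=\nu_j/s_j$ for $j\le l$, and $m_j=0$ otherwise, is feasible and has sum $\mathcal E(f)$.

For any feasible choice, $m_j\ge2\nu_j/s_j-\nu_j^2/(m_js_j^2)$ for $j\le l$. Summation by parts yields
$$\sum_jm_j\ge2\mathcal E(f)-\sum_{j\le l}S_j\,(s_j^{-2}-s_{j+1}^{-2}).$$
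The differences in parentheses are nonnegative. They vanish unless $N_j$ is a vertex of $\Gamma$, in which case $S_j\le f_j^{-2}=\Gamma(N_j)$. Replacing $S_j$ by $\Gamma(N_j)$ therefore does not decrease the last sum, and it turns that sum into $\mathcal E(f)$. ☐

## 4. Initial residuals with prescribed slow convergence.

We now study
$$\mathcal R(f)\equiv\min\{\|r_0\|^2:\ \|r_k\|\ge f_k\text{ for }k=0,\dots,n-1\}.$$
The minimum exists, because large multiples of the last unit vector are feasible and each $\|r_k\|$ is upper semicontinuous in $r_0$. Some unit vector has its curve above $f$ if and only if $\mathcal R(f)\le1$.

Section 3 gives $\mathcal R(f)\ge\mathcal E(f)$. The bound in the other direction, in Theorem 4.3, needs two lemmas. Put
$$\Theta\equiv\Lambda^{n-1},\qquad\delta\equiv\lambda^{n-1}/\Theta\in(0,1],\qquad\tau_k\equiv N_k/\Theta .$$
Let $M$ be the largest integer in $\{1,\dots,n\}$ with $(M-1)|\log\lambda|\le1$. Define
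$$\phi(\theta)\equiv\frac{\delta\,\mathbf 1_{\{|\theta|\ge1/M\}}}{|1-e^{i\theta}|},\qquad
\kappa(\theta)\equiv\min\Big\{M,\frac1{M\theta^2}\Big\},\qquad
\xi(\theta)\equiv\frac1\pi\int_0^{|\theta|}\phi(t)\,dt .$$
Then $\int\kappa\,d\sigma\le1$, and for measurable $g\ge0$,
$$\int g(\xi)\,\phi\,d\sigma=\int_0^{\xi(\pi)}g(t)\,dt. \tag{4.1}$$
Since $|1-e^{it}|^{-1}-t^{-1}$ is bounded on $(0,\pi]$,
$$\xi(\theta)=\frac\delta\pi\log(M|\theta|)+O(1),\qquad|\theta|\ge1/M. \tag{4.2}$$

LEMMA 4.1. *For $1\le d\le M$,*
$$\tau_{n-d}=\frac\delta\pi\log\frac Md+O(1). \tag{4.3}$$
*There is an $(n-1)$-admissible polynomial $F$ with $|F|\le\Theta(\phi+C\kappa)$ on the unit circle.*

*Proof.* Either $M=n$ or $M|\log\lambda|>1$. In both cases
$$\sum_{j<n}\lambda^j\le\Theta\min\{n,\,1+|\log\lambda|^{-1}\}\le2\Theta M. \tag{4.4}$$
Write
$$\pi N_{n-d}=\sum_{t=d-1}^{n-1}\frac{\lambda^{n-1-t}}{t+\frac12}.$$
By (4.4), the terms with $t\ge M$ contribute at most $2\Theta$. For $t<M$ we have $\lambda^{-t}=1+O(t/M)$, so the remaining terms contribute $\lambda^{n-1}(\log(M/d)+O(1))$. This proves (4.3).

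Define $F_t=\lambda^{n-1-t}$ for $0\le t\le n-1$, and $F_{n-1+i}=(1-i/M)_+$ for $i\ge0$. By (4.4), $|F|\le3\Theta M$, which suffices for $|\theta|<1/M$.

For the other $\theta$, write $(1-z)F=\lambda^{n-1}+\sum_{t\ge1}g_tz^t$. On $1\le t\le n-1$ the sequence $g_t$ is monotone, and
$$|g_t|\le\Theta\min\{1,|\log\lambda|\}\le2\Theta/M.$$
The next $M$ terms equal $-1/M$, and all later terms vanish. With $g_0=0$, the sequence thus has total variation $O(\Theta/M)$. Summation by parts gives
$$|(1-z)F-\lambda^{n-1}|\le\frac{C\Theta}{M|1-z|}.$$
Now divide by $|1-z|$ and use $|1-z|\ge2|\theta|/\pi$. ☐

We will also use the averaging polynomials
$$D_d(z)\equiv\frac{1+z+\dots+z^{d-1}}d,\qquad|D_d(e^{i\theta})|\le\min\Big\{1,\frac\pi{d|\theta|}\Big\}. \tag{4.5}$$

LEMMA 4.2. *There is an absolute constant $c\geq 1$ with the following property. Let $\eta>0$, and let $m:[0,\infty)\to(0,\infty)$ be measurable, with $m$ and $1/m$ bounded on bounded intervals. Put $w=m(\xi)\phi+\eta\kappa$. Then for $n-M\le k\le n-1$,*
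$$\frac1{\Theta^2\|r_k(u_w)\|^2}\le(1+ce^{-\tau_k})\Big(\frac c\eta+\int_0^\infty\frac{e^{-2(t-\tau_k-c)_+}}{m(t)}\,dt\Big). \tag{4.6}$$

*Proof.* Let $d=n-k$ and take $F$ from Lemma 4.1. For $d-1\le t\le n-1$ we have $(FD_d)_t=\lambda^{n-1-t}D_d(\lambda)$. Hence $FD_d/D_d(\lambda)$ is $k$-admissible. We estimate its three factors, choosing $c$ large enough.

By the arithmetic–geometric mean inequality and (4.3),
$$D_d(\lambda)^{-2}\le e^{(d-1)|\log\lambda|}\le e^{d/M}\le1+2d/M\le1+ce^{-\tau_k}.$$
On the support of $\phi$, (4.2) and (4.3) give $\xi-\tau_k-c\le\frac\delta\pi\log(d|\theta|/\pi)$. Since $\delta/\pi\le1$, (4.5) implies that there
$$|D_d|\le e^{-(\xi-\tau_k-c)_+}.$$
Finally, the Cauchy–Schwarz inequality gives
$$\frac{|F|^2}{\Theta^2w}\le\frac{(\phi+C\kappa)^2}{m(\xi)\phi+\eta\kappa}\le\frac\phi{m(\xi)}+\frac{C^2\kappa}\eta .$$
Now (4.6) follows from Lemma 2.3 and (4.1). ☐

THEOREM 4.3. *For every $n\ge2$, $\lambda>0$ and nonnegative sequence $f$,*
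$$\mathcal E(f)\le\mathcal R(f)\le\mathcal E(f)+C\,\mathcal B(f),\qquad\mathcal B(f)\equiv\max_k\Lambda^k(\Lambda^k+N_k)f_k^2 . \tag{4.7}$$
*The upper bound is achieved with a real initial residual. With $f_*\equiv\max_k\Lambda^kf_k$,*
$$\max\{\mathcal E(f)^{1/2},f_*\}\le\mathcal R(f)^{1/2}\le\mathcal E(f)^{1/2}+Cf_* . \tag{4.8}$$

*Proof.* The lower bound in (4.7) follows from Lemmas 3.1 and 3.3. Let $k_0=n-M$, and let $\tilde f$ be $f$ with its entries of index less than $k_0$ replaced by zero. We prove the slightly stronger upper bound
$$\mathcal R(f)\le\mathcal E(\tilde f)+C\,\mathcal B(f). \tag{4.9}$$
By homogeneity we may assume $\mathcal B(f)=e^{-2}$. For $k\ge k_0$ we have $\Theta\le e\Lambda^k$, and hence
$$(1+\tau_k)\,\Theta^2f_k^2\le1. \tag{4.10}$$

*Construction.* Let $\Gamma$ be the convex function belonging to $\tilde f$. Put $h(t)=\Theta/\Gamma'(\Theta t)$ as long as the right derivative is defined, and $h(t)=0$ afterwards. If $\tilde f=0$, put $h=0$. The function $h$ is nonincreasing, and $h(0)=\max_{k\ge k_0}\tau_k\Theta^2f_k^2\le1$. Moreover,
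$$\int_0^\infty h\,dt=\mathcal E(\tilde f),\qquad\int_0^{\tau_k}\frac{dt}h\le(\Theta f_k)^{-2}\quad(k\ge k_0). \tag{4.11}$$
For an absolute constant $a>0$, fixed below, define
$$m(t)\equiv e^{a-t}\Big(1+\int_0^{(t-a)_+}h(y)e^y\,dy\Big),\qquad\eta\equiv m(0)=e^a .$$
If $h$ is extended by $1$ to the negative axis, then $m(t)=\int_0^\infty h(t-a-s)e^{-s}ds$ for $t\ge a$. Thus $m$ is nonincreasing, and $m(t)\ge h(t-a)$ for $t\ge a$. Also, $e^tm(t)$ is nondecreasing and $\int_0^\infty m\,dt=e^a+\mathcal E(\tilde f)$.

Take $r_0=r_0(u_w)$ with $w$ as in Lemma 4.2. By Lemma 2.3 and (4.1),
$$\|r_0\|^2\le\mathcal E(\tilde f)+2e^a.$$
To obtain (4.9), it remains to show that $\|r_k\|\ge f_k$ for all $k$.

*The steps $k\ge k_0$.* The monotonicity of $m$ and of $e^tm(t)$ gives
$$\frac1\eta\le\frac1{m(\tau_k)},\qquad e^{-\tau_k}\int_0^{\tau_k}\frac{dt}m\le\frac1{m(\tau_k)},\qquad\int_{\tau_k}^\infty\frac{e^{-2(t-\tau_k-c)_+}}{m(t)}\,dt\le\frac{2e^c}{m(\tau_k)}.$$
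With $c_1=c+(1+c)(c+2e^c)$, which does not depend on $a$, (4.6) therefore yields
$$\frac1{\Theta^2\|r_k\|^2}\le\int_0^{\tau_k}\frac{dt}m+\frac{c_1}{m(\tau_k)}\le\int_0^{\tau_k+c_1}\frac{dt}m . \tag{4.12}$$
By (4.3) there is an absolute constant $b\ge1$ with $\tau_{k_0}\le b$. Set $a=c_1+b$, and note that $\int_0^adt/m\le1$.

If $\tau_k\le b$, the right side of (4.12) is at most $1$, and (4.10) gives $\|r_k\|\ge f_k$. If $\tau_k>b$, it is at most
$$1+\int_0^{\tau_k-b}\frac{dt}h\le\int_0^{\tau_k}\frac{dt}h ,$$
because $h\le1\le b$. Then (4.11) gives $\|r_k\|\ge f_k$.

*The steps $k<k_0$.* The case $\tau_k\le b$ above shows that $\|r_{k_0}\|\ge\Theta^{-1}\ge e^{-1}\Lambda^{-k_0}$. By (2.2) and the normalization of $\mathcal B(f)$, we get $\|r_k\|\ge e^{-1}\Lambda^{-k}\ge f_k$. This proves (4.9), and with it (4.7).

Finally, a sequence with the single nonzero entry $f_k$ has $\mathcal E=N_k^2f_k^2$. By Lemma 3.3, $N_kf_k\le\mathcal E(f)^{1/2}$ in general, so $\mathcal B(f)\le f_*^2+f_*\mathcal E(f)^{1/2}$. Together with (4.7) and (2.2), this gives (4.8). ☐

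Thus a planar convex hull and the number $f_*$ always determine $\mathcal R(f)$ up to an absolute factor. They determine it asymptotically whenever $f_*^2/\mathcal E(f)\to0$.

## 5. The worst-case bound at all steps simultaneously.

If $f_k=1$ and all other entries of $f$ vanish, then $\mathcal R(f)=\Psi_k^{-2}$. Hence (4.8), Lemma 3.1 and the trivial bound $\Phi_k\le\Lambda^{-k}$ give, at every step $k\le n-1$,
$$\max\{N_k,\Lambda^k\}\le\Phi_k^{-1}\le\Psi_k^{-1}\le N_k+C\Lambda^k . \tag{5.1}$$
If instead $f$ is the whole sequence $\Psi=(\Psi_0,\dots,\Psi_{n-1})$, then $\mathcal R(f)=\gamma^{-2}$.

THEOREM 5.1. *Uniformly in $n\ge2$ and $\lambda>0$, the number $\gamma$ in (1.2) satisfies*
$$\gamma^{-2}=\frac12\log\frac1{\Lambda^{n-1}\Psi_{n-1}}+O(1)=\frac12\log(1+\delta\log M)+O(1). \tag{5.2}$$

*Proof.* Let $X=\tau_{n-1}$. By (5.1) and (4.3), both logarithms in (5.2) equal $\log(1+X)+O(1)$.

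We have $\tau_k-\tau_{k-1}=\nu_k/\Theta<1$, and (5.1) gives $\Theta\Psi_k\ge1/(\tau_k+C)$. Therefore
$$\sum_k\nu_kN_k\Psi_k^2\ge\sum_k\frac{(\tau_k-\tau_{k-1})\,\tau_k}{(\tau_k+C)^2}\ge\int_0^X\frac{t\,dt}{(t+C+1)^2}\ge\log(1+X)-O(1). \tag{5.3}$$
Theorem 3.2, applied to a maximizer in (1.2), bounds the left side by $2\gamma^{-2}$. This proves the lower bound.

For the upper bound we use (4.9). By (5.1), $\mathcal B(\Psi)\le2$. Let $H(t)=t\max\{t,1/e\}$. For $k\ge n-M$, (5.1) also gives
$$\Theta^2H(\tau_k)\le\max\{N_k,\Lambda^k\}^2\le\Psi_k^{-2}.$$
The numbers
$$m_j=\frac{(\tau_j-\tau_{j-1})^2}{H(\tau_j)-H(\tau_{j-1})}$$
have $S_k=\Theta^2H(\tau_k)$, so they are feasible in Lemma 3.3 for the truncated sequence $\tilde\Psi$. By the Cauchy–Schwarz inequality,
$$\mathcal E(\tilde\Psi)\le\sum_jm_j\le\int_0^X\frac{dt}{H'(t)}\le\frac12\log(1+X)+\frac32 .\qquad☐$$

For $\lambda\ge1$, the argument of the first logarithm in (5.2) is exactly the sum in (1.1). The formula of Tichý and Liesen for the single step $n-1$ thus also measures how closely one vector can follow the entire worst-case bound.

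For fixed $\lambda\ne1$, the number $M$ is bounded in $n$, so $\gamma$ stays bounded away from zero. For $\lambda=1$ we have $\delta=1$ and $M=n$, which gives (1.4). The proof used no property of the sequence $\Psi$ other than (5.1), so Theorem 5.1 also holds with $\Phi_k$ in place of $\Psi_k$ throughout.

COROLLARY 5.2. *For $\lambda=1$, neither the constant $2$ in (3.3) nor the constant $2\pi^2$ in (1.3) can be replaced by a smaller number independent of $n$.*

*Proof.* For a maximizer in (1.2), the left side of (3.3) is at least $\gamma^2(\log\log n-O(1))$ by (5.3). By (1.4), this tends to $2$.

For (1.3), put $d=n-k$. By (4.3) and (5.1),
$$\pi^2\nu_kN_k-\frac{\log(n/d)}d=O\Big(\frac1d+\frac{\log(n/d)}{d^2}\Big),\qquad\Psi_k^2=O\big((1+\log(n/d))^{-2}\big).$$
The product of these two quantities has a bounded sum over $d$, so the same argument applies. ☐

## 6. The limiting convergence curves for $|\lambda|=1$.

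So far we have prescribed only lower bounds on the residual norms. We now describe the curves themselves in the second phase, as $n\to\infty$.

Let $\lambda=1$, so that $\Theta=\delta=1$ and $M=n$. In this section, implied constants may depend on anything that is fixed as $n\to\infty$. Put
$$L\equiv\frac{\log n}\pi,\qquad k_n(x)\equiv n-\lceil n^{1-x}\rceil .$$
Given an initial residual for each $n$, define the nondecreasing functions
$$G_n(x)\equiv\frac1{L^2\,\|r_{k_n(x)}\|^2}\quad(0<x<1),\qquad G_n(0)\equiv0 .$$

DEFINITION 6.1. *A nondecreasing function $G:(0,1)\to[0,\infty]$ is a limiting curve if there are unit initial residuals, for infinitely many $n$, such that $G_n(x)\to G(x)$ at every continuity point of $G$. Continuity and convergence are understood in $[0,\infty]$. We put $G(0)=0$.*

By Helly's selection theorem, every sequence of unit initial residuals has a subsequence with a limiting curve. The next lemma bounds the increments of $G_n$ from below. It involves the frequency bands
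$$\Omega_n(x,y)\equiv\{\theta:\ n^{x-1}<|\theta|\le n^{y-1}\}.$$

LEMMA 6.2. *Let $u^{(n)}\in H^2$ have bounded norms, and let $G_n$ belong to the initial residuals $P_nu^{(n)}$. If $0\le x<y<1$ and $\limsup G_n(y)<\infty$, then*
$$\liminf_{n\to\infty}\ \big(G_n(y)-G_n(x)\big)\int_{\Omega_n(x,y)}|u^{(n)}|^2d\sigma\ \ge\ (y-x)^2 .$$

*Proof.* Write $u=u^{(n)}$. Let $v$ be the minimizer in Lemma 2.2 for the step $k_n(y)$, and let $F=uv$. Then $\|v\|^2=L^2G_n(y)=O(L^2)$ and $\|F\|_{H^1}=O(L)$. Fix $0<\varepsilon<(y-x)/4$, and let $\Omega=\Omega_n(x+\varepsilon,y)$.

We first show that
$$\int_\Omega|v|^2d\sigma\le L^2\big(G_n(y)-G_n(x)\big)+o(1). \tag{6.1}$$
This is clear for $x=0$. For $x>0$, let $d=k_n(y)-k_n(x)+1$, so that $d\sim n^{1-x}$. Then $uD_dv$ is $k_n(x)$-admissible. By (4.5), $|D_d|\le1$ everywhere and $|D_d|=O(n^{-\varepsilon})$ on $\Omega$. Lemma 2.2 gives
$$L^2G_n(x)\le\|D_dv\|^2\le\|v\|^2-\int_\Omega|v|^2d\sigma+O(n^{-2\varepsilon}L^2),$$
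which is (6.1).

Next we show that
$$\int_\Omega|F|\,d\sigma\ge(y-x-4\varepsilon-o(1))\,L. \tag{6.2}$$
Let $\ell=\lceil n^{1-y+\varepsilon}\rceil$ and $\rho=1-n^{x+2\varepsilon-1}$, and define
$$K(z)\equiv D_\ell(z)\Big(1-\frac{1-\rho}{1-\rho z}\Big)=D_\ell(z)\,\frac{\rho(1-z)}{1-\rho z}.$$
On the unit circle, $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$. Together with (4.5), this shows that $|K|\le1$ everywhere and $|K|\le\pi n^{-\varepsilon}$ outside $\Omega$. Hence
$$\int_\Omega|F|\,d\sigma\ge\|KF\|_{H^1}-o(1).$$
All coefficients of $D_\ell F$ are $O(L)$, and those with $2\ell\le t\le n-1$ equal $1$. The first expression for $K$ therefore gives
$$(KF)_t=1+O(n^{-\varepsilon}L),\qquad2\ell\le t\le n^{1-x-3\varepsilon}.$$
Hardy's inequality [3, Chapter 3] states that $\sum_t|g_t|/(t+1)\le\pi\|g\|_{H^1}$ for $g\in H^1$. Applied to $g=KF$, it yields (6.2).

Finally, $(\int_\Omega|F|\,d\sigma)^2\le\int_\Omega|u|^2d\sigma\int_\Omega|v|^2d\sigma$. Insert (6.1) and (6.2), divide by $L^2$, and let first $n\to\infty$ and then $\varepsilon\to0$. ☐

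THEOREM 6.3. *Let $\lambda=1$. A nondecreasing function $G:(0,1)\to[0,\infty]$ is a limiting curve if and only if*
$$I(G)\equiv\int_{\{G<\infty\}}\frac{dx}{G'(x)}\le1, \tag{6.3}$$
*where $G'$ is the almost everywhere derivative. If (6.3) holds, the initial residuals can be chosen real, with convergence along all $n$.*

*Proof. Necessity.* Suppose that $G_n\to G$ at the continuity points of $G$, for initial residuals $r_0^{(n)}$ of bounded norm. We show that
$$I(G)\le\liminf\|r_0^{(n)}\|^2. \tag{6.4}$$
Take $0=x_0<x_1<\dots<x_s<1$, where $x_1,\dots,x_s$ are continuity points and $G(x_s)<\infty$. Apply Lemma 6.2 to the polynomials identified with $r_0^{(n)}$. The bands $\Omega_n(x_{i-1},x_i)$ are disjoint, so
$$\sum_{i=1}^s\frac{(x_i-x_{i-1})^2}{G(x_i)-G(x_{i-1})}\le\liminf\|r_0^{(n)}\|^2 .$$
Keep the right endpoint fixed and let the mesh tend to zero. The difference quotients converge to $G'$ almost everywhere, so Fatou's lemma gives the same bound for the integral of $1/G'$ up to that endpoint. Letting the endpoint increase to $\sup\{x:G(x)<\infty\}$ proves (6.4).

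*Sufficiency for piecewise linear curves.* Let $\psi$ be a positive step function on $[0,1]$ with integral $1$, and let $G(x)=\int_0^xdt/\psi(t)$. Extend $\psi$ by $1$ to $(1,\infty)$. In Lemma 4.2 take
$$m(t)=\psi(t/L)/L,\qquad\eta=1/L .$$
By (4.2) and (4.3), both $\xi(n^{x-1})$ and $\tau_{k_n(x)}$ equal $xL+O(1)$, and $\xi(\pi)=L+O(1)$. Hence (4.1) gives
$$\int w\,d\sigma\to1,\qquad\int_{\Omega_n(x,y)}w\,d\sigma\to\int_x^y\psi\,dt .$$

For the initial residuals $r_0(u_w)$, the bound (4.6) gives $\limsup G_n(x)\le G(x)$. Now apply Lemma 6.2 to $u_w$ on each interval of constancy of $\psi$ within $[0,x]$. Adding the results gives $\liminf G_n(x)\ge G(x)$. Thus $G_n\to G$ on $(0,1)$.

We have $\|r_0(u_w)\|^2\le1+o(1)$ by Lemma 2.3, and $\liminf\|r_0(u_w)\|^2\ge I(G)=1$ by (6.4). Normalizing these real vectors therefore does not change the limit.

*Sufficiency in general.* Let $I(G)\le1$ and let $s\ge2$ be an integer. For $1\le i<s$, put
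$$\Delta_i=\begin{cases}G(i/s)-G((i-1)/s)&\text{if }G(i/s)<\infty,\\ s&\text{otherwise.}\end{cases}$$
In the first case, the integral of $G'$ over $[(i-1)/s,i/s]$ is at most $\Delta_i$. The Cauchy–Schwarz inequality then gives
$$s^{-2}\le\Delta_i\int_{(i-1)/s}^{i/s}\frac{dx}{G'(x)}.$$
Hence all $\Delta_i$ are positive, and $\sum_{i<s}s^{-2}/\Delta_i\le1+s^{-2}$.

Define $\psi_s=1/((s+1)\Delta_i)$ on $[(i-1)/s,i/s)$ for $i<s$. Its integral over these intervals is at most $(1+s^{-2})/(1+s^{-1})<1$. On the last interval, give $\psi_s$ the positive constant value that makes its total integral $1$.

Let $G^{[s]}(x)=\int_0^xdt/\psi_s(t)$. For $i<s$, the value $G^{[s]}(i/s)$ equals $(1+1/s)\,G(i/s)$ if this is finite, and is at least $s$ otherwise. By the previous step, we can let $s=s(n)\to\infty$ so slowly that, for all large $n$, there are real unit initial residuals with
$$|G_n(i/s)-G^{[s]}(i/s)|\le1/s,\qquad1\le i<s .$$
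By monotonicity, $G_n\to G$ at every continuity point of $G$. ☐

By (5.1) and (4.3), the worst-case bound corresponds to $G(x)=x^2$. No positive multiple of this function is a limiting curve, because $\int_0^1dx/x$ diverges. It is a borderline case, since $x^\alpha/(\alpha(2-\alpha))$ is a limiting curve for every $0<\alpha<2$. Condition (6.3) also shows that, on this scale, the residual norm can drop abruptly but cannot stay at a constant positive level on an interval.

As a last example, take the worst-case vectors for the step $n-1$ from [13, Theorem 3.4]. By (5.1), each of their limiting curves satisfies $G\le1$. Thus $1\le I(G)\int_0^1G'\,dx\le1$, and equality in the Cauchy–Schwarz inequality forces $G(x)=x$. For these vectors, therefore,
$$\frac{\|r_{k_n(x)}\|}{\Psi_{k_n(x)}}\to\sqrt x,\qquad0<x<1 .$$

## 7. Further discussion.

For $|\lambda|=1$, the two-phase bound of [13] is sharp at the individual steps for which it was derived. Nevertheless, no run of GMRES follows the worst-case curve within a factor independent of $n$. The loss grows very slowly, and it remains bounded for each fixed $|\lambda|\ne1$.

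Two questions are left open. First, we have not tried to find good values for the absolute constants in Theorems 4.3 and 5.1, and these would matter for moderate $n$. Second, Theorem 6.3 sees only residual norms of order $1/\log n$ in the second phase, while Theorem 4.3 concerns only lower bounds on a curve. An exact description of all convergence curves of $J_\lambda$ for finite $n$ remains unknown.
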